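\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Pb}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\Td}{T_{\mathrm d}}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Ev}{\mathcal E}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}

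\begin{document}

\title{State Coordinates From Bounded Noise: An Isomorphism Theorem and the Number of State Samples Needed for Data-Driven State Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Input--output data are usually taken to fix the state of a linear system only up to an arbitrary change of coordinates.
This paper shows that bounded noise carries much of the missing information.
For controllable and observable systems whose process and measurement noise range over symmetric convex bodies, we characterize all systems with the same input--output trajectories.
For regular systems, which include those with a nonsingular state matrix and either a strictly convex process-noise set or a generic output matrix, the trajectories determine both noise sets together with the matrices, up to one common change of coordinates.
We then find the exact number of state samples needed to recover the physical coordinates of a regular system consistently from one stabilized experiment, when the noise has a density bounded above and away from zero on its set.
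Without prior knowledge the number is the state dimension $n$.
It is one if the process-noise set is a known polytope, and generically zero if the output matrix is known as well.
The samples are triggered by extreme residuals, and the noise need not be small.
In contrast, without prior knowledge and for $n\geq2$, no fixed number of samples scheduled in advance suffices.
With probability tending to one, robust guarantees on the physical state transfer from the calibrated model to the plant at an arbitrarily small noise margin.
For ellipsoids and polytopes we prove a polynomial convergence rate, which is slow in high dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data-driven predictive control replaces a plant model by recorded input--output trajectories~\cite{coulson,berberich}.
Costs and safety limits, however, often concern internal variables that no sensor reports online.
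Li, Shi, and Shi~\cite{deopc} addressed this with data-enabled output-feedback predictive control (DeoPC), which penalizes a state built from past inputs and outputs.
That state differs from the physical one by an unknown matrix, and they estimate the matrix from at least $n$ offline state samples.
Their guarantee for this calibration assumes noise-free data.
With noise, each sample is paired with an uncertain state estimate, and a longer input--output record does not by itself remove the uncertainty.
This raises two questions: what do noisy input--output data reveal about the physical state, and how many state samples supply the rest?

Several bodies of work bear on these questions.
Data-driven observers obtain physical coordinates from recorded state trajectories~\cite{turan,wolff}.
The set-based estimator of~\cite{pantazis} needs no such record, but its diameter bounds assume a known output matrix of rank $n$.
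Second-order statistics determine the process and measurement noise covariances only when the state matrix and the output matrix both have rank $n$; see~\cite{mehra,arnold,kong}.
Non-Gaussian noise can reveal more about hidden states~\cite{zhang,geiger}, under the assumption that its components are independent.

For bounded noise, set-membership estimates converge when the bounds are tight and the regressors or states are measured~\cite{bai,li}.
Reachset-conformant identification fits noise sets to data~\cite{lutzow,lutzow2}, with coverage rather than uniqueness as its goal.
The idea that the shape of a bounded support identifies a static mixing matrix, up to the symmetries of that shape, comes from bounded component analysis~\cite{cruces,tatli}.
In our setting the noise passes through unknown dynamics and is observed through fewer, noisy sensors, so it cannot be reconstructed by inversion.
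We know of no earlier uniqueness theorem for the noise sets in this setting, and of no earlier count of state samples under noise.
The contributions are as follows.
\begin{enumerate}
\item Kalman's isomorphism theorem~\cite{kalman} is extended to minimal plants with symmetric convex noise sets.
Besides a change of coordinates, the only ambiguity consists in delaying noise that lies in $\ker C$ and in exchanging noise that lies in $\ker A$ for measurement noise (\textbf{Theorem~\ref{thm:iso}}).
For \emph{regular} plants (Definition~\ref{def:reg}) this ambiguity disappears, and the $n$-dimensional process-noise set is given by an explicit formula, even with one sensor (\textbf{Theorem~\ref{thm:rigid}}).
\item For regular plants and noise that fills its set (Assumption~\ref{ass:exp}), the least number of state samples for consistent calibration is the base size of the group that preserves the prior knowledge (\textbf{Theorem~\ref{thm:count}} and Table~\ref{tab:b}).
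It is attained by a triggered scheme (\textbf{Algorithm~\ref{alg:cal}}).
If that group is infinite and $n\geq2$, then $q$ scheduled samples leave a worst-case error of order at least $1/q$, however long the record is.
Without regularity, $n+1$ samples recover the physical matrices if each sampling decision may be postponed by a few steps (\textbf{Corollary~\ref{cor:all}}).
\item For regular plants under the same noise assumption, worst-case costs and hard constraints on the physical state transfer from the calibrated model to the plant, with probability tending to one and an arbitrarily small noise margin.
If the process-noise set is known and the specification shares its symmetries, no state sample is needed (\textbf{Theorem~\ref{thm:control}}).
\end{enumerate}

Section~\ref{sec:prelim} introduces the setting, and Section~\ref{sec:design} develops the calibration scheme.
Section~\ref{sec:main} contains the main results, which Section~\ref{sec:impl} applies to control.
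Section~\ref{sec:ex} treats the batch reactor of~\cite{deopc}, and Section~\ref{sec:concl} concludes.
Technical lemmas are proved in the Appendix.

\emph{Notation:}
We write $\col(\cdot)$ for vertical stacking, $\nrm\cdot$ for the Euclidean or spectral norm, $\B$ for the unit ball, and $\dH$ for the Hausdorff distance.
Sums of sets are Minkowski sums.
The support function of a compact set $K$ is $h_K(\lambda)=\max_{z\in K}\lambda^\T z$.
It is differentiable almost everywhere, and it is differentiable at $\lambda$ exactly when the maximizer is unique~\cite[Sec.~25]{rock}.
For $s>0$, let
\[
\Delta_sf(a;e)=\frac{f(a+se)+f(a-se)-2f(a)}{2s}.
\]
For convex $f$ this is nonnegative and nondecreasing in $s$.
If $f$ is differentiable at $a$, it tends to zero as $s\to0$, uniformly for bounded $e$.
Finally, $X_j=O_P(a_j)$ means that $X_j/a_j$ is bounded in probability.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

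We study the system
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+w_k,&w_k&\in\W,\\
y_k&=Cx_k+Du_k+v_k,&v_k&\in\V,
\end{aligned}
\end{equation}
with physical state $x_k\in\R^n$, input $u_k\in\R^m$, and output $y_k\in\R^p$.
The following assumption is in force throughout.

\begin{assumption}\label{ass:plant}
$(A,B)$ is controllable and $(C,A)$ is observable.
The sets $\W$ and $\V$ are compact, convex, symmetric about the origin, and have nonempty interior.
\end{assumption}

Let $P=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$, and call $\Sigma=(P,\W,\V)$ a \emph{plant}.
A nonsingular $S$ transforms it into $\Sigma_S=(P_S,S\W,\V)$, where $P_S$ has the blocks $SAS^{-1}$, $SB$, $CS^{-1}$, and $D$.
We set
\[
\dist(\Sigma,\Sigma')=\nrm{P-P'}+\dH(\W,\W')+\dH(\V,\V').
\]
Let $\Ob_j=\col(C,CA,\ldots,CA^{j-1})$.
The order $n$ is known, and so is an integer $\ell$ with $\rank\Ob_\ell=n$; for instance, $\ell=n$.
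The map $S\mapsto P_S$ is injective, because $P_S$ has the observability matrix $\Ob_\ell S^{-1}$.

Let $\mathcal B_L$ be the set of windows $(u_t,y_t)_{t=1}^L$ that~\eqref{eq:plant} generates from arbitrary initial states, inputs, and admissible noise.
Following~\cite{willems91}, we call the family $(\mathcal B_L)_{L\geq1}$ the \emph{behavior}.

\subsection{Parity Relations}

For $\theta=(\theta_1,\ldots,\theta_L)\in\R^{Lp}$, define the \emph{costates} by
\begin{equation}\label{eq:costate}
\lambda_L=0,\qquad\lambda_{t-1}=A^\T\lambda_t+C^\T\theta_t.
\end{equation}
Since $\Ob_\ell^\T$ is onto, this recursion can be \emph{steered} between any two vectors in $\ell$ steps, with entries $\theta_t$ that depend linearly on the two vectors.
We call $\theta$ a \emph{parity vector}~\cite{chow} if $\lambda_0=\Ob_L^\T\theta=0$.
Define
\begin{align}
r_\theta(u,y)&=\sum_{t=1}^L\big(\theta_t^\T(y_t-Du_t)-\lambda_t^\T Bu_t\big),\label{eq:res}\\
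H(\theta)&=\sum_{t=1}^L\big(h_\W(\lambda_t)+h_\V(\theta_t)\big).\label{eq:H}
\end{align}
Parity vectors, the residual $r_\theta$, and $H$ do not depend on the state coordinates.

\begin{lemma}\label{lem:dual}
For every parity vector $\theta$ and every trajectory of~\eqref{eq:plant},
\begin{equation}\label{eq:resnoise}
r_\theta(u,y)=\sum_{t=1}^L\big(\lambda_t^\T w_t+\theta_t^\T v_t\big).
\end{equation}
Two plants with the same $P$ have the same behavior if and only if their functions $H$ agree on all parity vectors.
\end{lemma}
\begin{IEEEproof}
For any $\theta$, we have $\theta_t^\T Cx_t=\lambda_{t-1}^\T x_t-\lambda_t^\T(x_{t+1}-Bu_t-w_t)$.
Summing gives~\eqref{eq:resnoise} with the additional term $\lambda_0^\T x_1$.
Every linear functional of a window equals some $r_\theta$ plus a functional of $u$ alone.
As $x_1$ and $u$ are free, it is bounded above on $\mathcal B_L$ exactly when it equals $r_\theta$ for a parity vector, and its maximum is then $H(\theta)$.
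The set $\mathcal B_L$ is the sum of a subspace and a compact convex set.
Hence it is closed and convex, and these maxima determine it.
\end{IEEEproof}

\subsection{Regular Plants}

\begin{definition}\label{def:reg}
A parity vector $\phi$ of length $2\ell$ is \emph{resolving} if $h_\W$ is differentiable at its costates $\lambda_1,\ldots,\lambda_{2\ell-1}$ and $h_\V$ is differentiable at $\phi_1,\ldots,\phi_{2\ell}$.
A plant is \emph{regular} if $A$ is nonsingular and almost every parity vector of length $2\ell$ is resolving.
\end{definition}

Thus $\phi$ is resolving when only one noise sequence drives its residual to the maximum $H(\phi)$.

\begin{lemma}\label{lem:reg}
Let $A$ be nonsingular. Then the plant is regular
\begin{enumerate}
\item if $\W$ is strictly convex;
\item if $\W$ is a polytope with no edge direction in $\ker C\cup A\ker C$;
\item for any given $A$, $\W$, and $\V$, for almost every $C$ with $\rank\Ob_\ell=n$.
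\end{enumerate}
\end{lemma}

The first case covers the Euclidean noise bounds of~\cite{deopc} for every zero-order-hold discretization, since $A$ is then a matrix exponential.

\subsection{Problem Formulation}

\begin{problem}\label{prob:iso}
Characterize the plants that have the same behavior as a given plant.
\end{problem}

For the second problem, one trajectory is recorded at the times $k=0,\ldots,2\Td-1$.

\begin{assumption}\label{ass:exp}
The input is the sum of a recorded excitation $\tilde u_k$ and the output of a linear time-invariant controller driven by $y$, which may be zero.
The loop is well posed and exponentially stable, and its initial state is fixed.
The $\tilde u_k$ are independent and uniform on $[-1,1]^m$, and they are independent of the noise sequence.
Given the past noise, $(w_k,v_k)$ has a density that vanishes outside $\W\times\V$ and lies between two fixed positive constants on $\W\times\V$.
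\end{assumption}

The noise may be large, biased, colored, and nonstationary, and its law is unknown.
All signals of the experiment are uniformly bounded.

We distinguish three kinds of prior knowledge, each with the group $\G$ of coordinate changes that preserve it:
\begin{itemize}
\item[(K0)] nothing is known, and $\G$ contains all nonsingular $S$;
\item[(K1)] $\W$ is known, and $\G=\{S:S\W=\W\}$;
\item[(K2)] $\W$ and $C$ are known, and $\G=\{S:S\W=\W,\ CS=C\}$.
\end{itemize}
In the last two cases $\G$ is compact.
Knowing $\W$ means knowing the actual support of the noise, not merely an outer bound.

A \emph{scheme with $q$ samples} receives the record and the prior knowledge, obtains the exact state at no more than $q$ instants, and returns an estimate $\widehat\Sigma$.
It may be randomized, and each instant may depend on the whole record and on the samples already obtained.
It is \emph{consistent} on a class if $\dist(\widehat\Sigma,\Sigma)\to0$ in probability as $\Td\to\infty$, for every member of the class.
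The error is measured in physical coordinates.

\begin{problem}\label{prob:count}
Find the least $q$ for which a consistent scheme exists.
\end{problem}

As in the theory of permutation groups, call a tuple of vectors a \emph{base} if only the identity of $\G$ fixes all of them.
Let $b(\G)$ be the least size of a base.
The orthogonal group $O(j)$ has base size $j$, since fewer vectors are fixed by a reflection.
A nontrivial finite group has base size one.
This gives Table~\ref{tab:b}.

\begin{table}[t]
\centering
\caption{Base sizes for common prior knowledge}\label{tab:b}
\begin{tabular}{lcc}
\toprule
Known&$\G$&$b(\G)$\\
\midrule
nothing&$GL(n)$&$n$\\
ellipsoid $\W$&$\cong O(n)$&$n$\\
ellipsoid $\W$, and $C$&$\cong O(n-\rank C)$&$n-\rank C$\\
polytope $\W$&finite, contains $-I$&$1$\\
polytope $\W$, and almost any $C$&$\{I\}$&$0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Calibration Design}\label{sec:design}

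The design rests on one observation.
If the residual of a resolving $\phi$ is maximal on a window, the noise in that window is determined, and by observability so is the state.
If this happens on two adjacent windows, the state is determined on both sides of the junction, while the process noise at the junction remains free.
One face of the behavior therefore displays a copy of $\W$.
Restricting attention to extreme observations is in the spirit of identification at infinity in econometrics~\cite{chamberlain}.

The \emph{first phase} of the experiment, $k<\Td$, is used to build a model and the noise sets.
The state is sampled in the second phase.
We put
\begin{equation}\label{eq:par}
d=4\ell(n+p),\qquad\epsilon=\Td^{-1/d},\qquad s=\sqrt\epsilon.
\end{equation}

\subsection{Data-Driven Model Construction}

This step is a standard correlation analysis followed by the Ho--Kalman construction~\cite{ho}.
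For $j=0,\ldots,2n$, let
\[
\col(\widehat G^u_j,\widehat G^y_j)=\frac3{\Td}\sum_{k=0}^{\Td-1-j}\col(u_{k+j},y_{k+j})\,\tilde u_k^\T,
\]
and solve $\sum_{i=0}^j\hat g_i\widehat G^u_{j-i}=\widehat G^y_j$ recursively for $\hat g_j$.
Form $\widehat\Gamma_0=[\hat g_{i+j-1}]_{i,j=1}^n$ and $\widehat\Gamma_1=[\hat g_{i+j}]_{i,j=1}^n$.
Let $U_n$ and $V_n$ hold the $n$ leading left and right singular vectors of $\widehat\Gamma_0$, and let $N=V_n(U_n^\T\widehat\Gamma_0V_n)^{-1}$.
The model $\widehat P$ has the blocks
\begin{equation}\label{eq:ho}
\begin{aligned}
\widehat A&=U_n^\T\widehat\Gamma_1N,&\widehat B&=U_n^\T\widehat\Gamma_0\col(I_m,0),\\
\widehat C&=[I_p\ \ 0]\,\widehat\Gamma_0N,&\widehat D&=\hat g_0.
\end{aligned}
\end{equation}
A hat on a costate, a residual, or a parity vector means that it is computed from $\widehat P$.

\subsection{Noise Set Reconstruction}

Let $\theta^\mu$ be the least-norm parity vector of length $4\ell$ with $\lambda_{2\ell}=\mu$.
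Let $\vartheta^\nu$ be the least-norm parity vector of length $2\ell+1$ with last entry $\nu$.
Both exist by steering.
Draw a standard Gaussian vector $\gamma$, independent of the experiment.
Let $\phi$ and $\hat\phi$ be its orthogonal projections onto $\ker\Ob_{2\ell}^\T$ and $\ker\widehat\Ob_{2\ell}^\T$.
Let $\widehat H(\theta)$ be the largest value of $\hat r_\theta$ over the windows of the first phase.
The noise sets are estimated by
\begin{equation}\label{eq:sets}
\begin{aligned}
\widehat\W=\{w:\ &\mu^\T w\leq\Delta_s\widehat H((\hat\phi,\hat\phi);\hat\theta^\mu)\ \ \forall\,\nrm\mu=1\},\\
\widehat\V=\{v:\ &\nu^\T v\leq\Delta_s\widehat H((\hat\phi,0);\hat\vartheta^\nu)\\
&\qquad\quad-h_{\widehat\W}(\widehat C^\T\nu)\ \ \forall\,\nrm\nu=1\},
\end{aligned}
\end{equation}
where $(\cdot,\cdot)$ denotes concatenation.

\subsection{Triggered Sampling and Calibration}

At the instants $k=\Td+j(3\ell+n)<2\Td$, $j\geq1$, the window that ends at $k$ is \emph{accepted} if
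\begin{equation}\label{eq:trigger}
\hat r_{\hat\phi}(u,y)\geq\widehat H(\hat\phi)-s.
\end{equation}
The state is measured at the ends $t_1,\ldots,t_q$ of the first $q$ accepted windows, so the rule is causal.

Let $\hat w_t$ maximize $\hat\lambda_t^\T w$ over $\widehat\W$, where $\hat\lambda_t$ are the costates of $\hat\phi$, and let $\hat v_t$ maximize $\hat\phi_t^\T v$ over $\widehat\V$.
The estimate for the $i$th accepted window is $\hat x_i=z_{2\ell}$, where $z$ solves
\begin{equation}\label{eq:ls}
\begin{aligned}
\min_z\ &\sum_{t=1}^{2\ell}\nrm{y_t-\widehat Cz_t-\widehat Du_t-\hat v_t}^2\\
\text{s.t. }&z_{t+1}=\widehat Az_t+\widehat Bu_t+\hat w_t,\quad t<2\ell.
\end{aligned}
\end{equation}
The calibration matrix $\widehat M$ minimizes
\begin{equation}\label{eq:fit}
\Psi(M)=\sum_{i=1}^q\nrm{M\hat x_i-x_{t_i}}+\dH(M\widehat\W,\W)+\nrm{CM-\widehat C}.
\end{equation}
The second term is omitted if $\W$ is unknown, and the third if $C$ is unknown.
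The first term corresponds to the regression in~\cite{deopc}.
Algorithm~\ref{alg:cal} collects the steps.
If one of them is undefined, an arbitrary plant is returned.

\begin{algorithm}[t]
\caption{Calibration With Triggered State Samples}\label{alg:cal}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $n$, $\ell$, $q$, $\Td$, and the prior knowledge.
\Statex \textbf{First Phase}
\State Compute $\widehat P$ by~\eqref{eq:ho}.
\State Draw $\gamma$, form $\hat\phi$, and compute $\widehat\W$ and $\widehat\V$ by~\eqref{eq:sets}.
\Statex \textbf{Second Phase}
\State Measure the state the first $q$ times that~\eqref{eq:trigger} holds.
\State Compute $\hat x_i$ by~\eqref{eq:ls} and $\widehat M$ by~\eqref{eq:fit}.
\State Return $\widehat\Sigma=(\widehat P_{\widehat M},\widehat M\widehat\W,\widehat\V)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:main}

Section~\ref{sec:exact} solves Problem~\ref{prob:iso} and uses no probability.
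Section~\ref{sec:finite} solves Problem~\ref{prob:count} for regular plants.

\subsection{Plants With the Same Behavior}\label{sec:exact}

\begin{theorem}\label{thm:iso}
Two plants $\Sigma$ and $\Sigma'$ have the same behavior if and only if, after a change of the state coordinates of $\Sigma'$, we have $P'=P$ and
\begin{equation}\label{eq:mink}
\begin{aligned}
\W+K+AK'+Z&=\W'+K'+AK+Z',\\
\V+CZ'&=\V'+CZ
\end{aligned}
\end{equation}
for some nonempty compact convex symmetric sets $K,K'\subseteq\ker C$ and $Z,Z'\subseteq\ker A$.
\end{theorem}
\begin{IEEEproof}
The recession cone of $\mathcal B_L$ is the subspace of noise-free windows, so equal behaviors have equal noise-free windows.
Consider the zero-state response to an impulse that is preceded by sufficiently many zeros.
By observability, both plants are at rest when the impulse arrives, and hence they have the same Markov parameters.
Minimal realizations with the same Markov parameters are similar~\cite{kalman}.
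We may therefore assume $P'=P$ in both directions of the proof.

Let $f=h_\W-h_{\W'}$ and $g=h_\V-h_{\V'}$.
Assign the cost $f(\lambda)+g(\theta)$ to a step of~\eqref{eq:costate} from $\lambda$ with entry $\theta\in\R^p$.
By Lemma~\ref{lem:dual}, the behaviors agree if and only if every path from $0$ to $0$ has total cost zero.
Consider the identity
\begin{equation}\label{eq:storage}
F(A^\T\lambda+C^\T\theta)-F(\lambda)=f(\lambda)+g(\theta)\quad\forall\lambda,\theta.
\end{equation}
For sets as in the theorem and
\begin{equation}\label{eq:F}
F=h_K-h_{K'}+h_Z-h_{Z'},
\end{equation}
the first term of~\eqref{eq:storage} equals $(h_{AK}-h_{AK'})(\lambda)+(h_{CZ}-h_{CZ'})(\theta)$.
For such $F$, the identity~\eqref{eq:storage} is thus equivalent to~\eqref{eq:mink}.
Since~\eqref{eq:storage} makes the cost of a path telescope, sufficiency follows.

For necessity, we construct $F$ like the storage function of a lossless system~\cite{willems72}.
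Let $F(\mu)$ be the cost of any path from $0$ to $\mu$.
This is well defined, because two such paths can be closed by the same return path, and both closed paths cost zero.
Appending one step gives~\eqref{eq:storage}.
Choose the path to depend linearly on $\mu$, with costates $L_j\mu$ and entries $R_j\mu$.
Then $F=h_X-h_{X'}$, where $X=\sum_j(L_j^\T\W+R_j^\T\V)$ and $X'$ is built in the same way from $\W'$ and $\V'$.
In particular, $F$ is even and $F(0)=0$.

It remains to bring $F$ into the form~\eqref{eq:F}.
Let $E_1=\im A^\T$ and $E_2=\im C^\T$.
Setting $\lambda=0$ or $\theta=0$ in~\eqref{eq:storage} expresses $g$ and $f$ through $F$.
Substituting them back gives
\begin{equation}\label{eq:add}
F(a_1+a_2)=F(a_1)+F(a_2),\quad a_1\in E_1,\ a_2\in E_2.
\end{equation}
For $e\in E_1\cap E_2$, this yields $0=F(e)+F(-e)=2F(e)$.
Observability gives $\ker A\cap\ker C=\{0\}$, so $E_1+E_2=\R^n$.
Write $\R^n=E_1'\oplus(E_1\cap E_2)\oplus E_2'$ with $E_i'\subseteq E_i$, and let $\Pi_i$ be the associated projection onto $E_i'$.
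Two applications of~\eqref{eq:add} give $F(\mu)=F(\Pi_1\mu)+F(\Pi_2\mu)$.
Moreover, $\im\Pi_1^\T=E_2^\perp=\ker C$ and $\im\Pi_2^\T=E_1^\perp=\ker A$.
Hence~\eqref{eq:F} holds with $K=\Pi_1^\T X$, $K'=\Pi_1^\T X'$, $Z=\Pi_2^\T X$, and $Z'=\Pi_2^\T X'$.
\end{IEEEproof}

A noise component in $\ker C$ cannot be told apart from its image under $A$ acting one step later.
A component in $\ker A$ affects one output and then vanishes, like measurement noise.
Theorem~\ref{thm:iso} says that nothing else is hidden.
For regular plants, the noise sets cannot be altered in either way.

\begin{theorem}\label{thm:rigid}
Let $\Sigma$ be regular and let $\phi$ be resolving.
Then, for all $\mu\in\R^n$ and $\nu\in\R^p$,
\begin{align}
h_\W(\mu)&=\lim_{\rho\downarrow0}\Delta_\rho H((\phi,\phi);\theta^\mu),\label{eq:formW}\\
h_\V(\nu)+h_\W(C^\T\nu)&=\lim_{\rho\downarrow0}\Delta_\rho H((\phi,0);\vartheta^\nu).\label{eq:formV}
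\end{align}
Moreover, a plant $\Sigma'$, regular or not, has the same behavior as $\Sigma$ if and only if $\Sigma'=\Sigma_S$ for a nonsingular $S$.
\end{theorem}
\begin{IEEEproof}
Apply $\Delta_\rho$ to~\eqref{eq:H} term by term.
The final costate is always zero and contributes nothing.
The vector $(\phi,\phi)$ has $\lambda_{2\ell}=0$, and this term contributes
\[
\frac{h_\W(\rho\mu)+h_\W(-\rho\mu)}{2\rho}=h_\W(\mu).
\]
Every other term is a second difference at an entry of $\phi$ or at one of its costates $\lambda_1,\ldots,\lambda_{2\ell-1}$, and so tends to zero.
This proves~\eqref{eq:formW}.
For $(\phi,0)$, both $\lambda_{2\ell}$ and the last entry vanish.
They are perturbed by $\pm\rho C^\T\nu$ and $\pm\rho\nu$, which gives~\eqref{eq:formV}.

Every $\Sigma_S$ has the behavior of $\Sigma$.
Conversely, let $\Sigma'$ have this behavior.
By Theorem~\ref{thm:iso} and $\ker A=\{0\}$, we may assume $P'=P$ and $\V'=\V$.
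Lemma~\ref{lem:dual} then gives $H'=H$ on parity vectors.
Since second differences of convex functions are nonnegative,
\[
h_{\W'}(\mu)\leq\Delta_\rho H'((\phi,\phi);\theta^\mu)\to h_\W(\mu).
\]
Thus $h_{\W'}\leq h_\W$ everywhere.
Now $0=H(\theta^\mu)-H'(\theta^\mu)$ is a sum of nonnegative terms, one of which is $h_\W(\mu)-h_{\W'}(\mu)$.
Hence $\W'=\W$.
\end{IEEEproof}

Consequently, the behavior of a regular plant and the prior knowledge determine the physical state up to $\G$.
If $\W$ is a known ball, for example, they determine its Euclidean norm.

A box $\W$ and a matrix $C$ with a zero column give an important nonregular case, which Theorem~\ref{thm:iso} also settles.
For $a\neq0$, let $a^\flat=A^ja$, where $j<\ell$ is the least integer with $CA^ja\neq0$.
Let $e_1,\ldots,e_n$ be the unit vectors.

\begin{corollary}\label{cor:box}
Let $A$ be nonsingular, $\W=\prod_j[-\bar w_j,\bar w_j]$, and $a_j=\bar w_je_j^\flat$.
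The plants with the same behavior and the same set $\W$ are finite in number if and only if no two $a_j$ are parallel.
In that case there are at most $n!\,(2\ell)^n$ of them.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:iso} and Lemma~\ref{lem:dual}, these plants are the $(P_S,\W,\V)$ for which $(P,S^{-1}\W,\V)$ has the same $H$ as $\Sigma$.
If $Ca=0$, then $a^\T\lambda_{t-1}=(Aa)^\T\lambda_t$.
On parity vectors, $\sum_t|a^\T\lambda_t|$ is therefore unchanged when $a$ is replaced by $a^\flat$.
With $f_i=\bar w_iS^{-1}e_i$, the condition on $S$ becomes
\begin{equation}\label{eq:box}
\sum_{j,t}|a_j^\T\lambda_t|=\sum_{i,t}|(f_i^\flat)^\T\lambda_t|.
\end{equation}
If $a_1$ and $a_2$ are parallel, it holds for the diagonal $S^{-1}$ with entries $1+\alpha/\nrm{a_1},\,1-\alpha/\nrm{a_2},\,1,\ldots,1$ and every small $\alpha$.

Now let no two $a_j$ be parallel, and consider parity vectors of length $4\ell$.
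If $Ca\neq0$, $Ca'\neq0$, and $t\neq2\ell$, there is one at which exactly one of $a^\T\lambda_{2\ell}$ and $a'^\T\lambda_t$ vanishes.
For $t>2\ell$, let its last nonzero entry be $\theta_{2\ell+1}=Ca$.
For $\ell\leq t<2\ell$, let it be $\theta_{t+1}=Ca'$.
For $t<\ell$, steer to $\lambda_{2\ell}=a$, then to $\lambda_\ell=0$, and stay at zero.
Since $\lambda_{2\ell}$ is arbitrary, the two forms have the same kernel only if $t=2\ell$ and $a'$ is parallel to $a$.
Comparing the gradient jumps of the two sides of~\eqref{eq:box} across the kernel of $a_j^\T\lambda_{2\ell}$ shows that $\nrm{a_j}$ is the sum of $\nrm{f_i^\flat}$ over the $f_i^\flat$ parallel to $a_j$.
So the $f_i^\flat$ are the $\pm a_j$ in some order, and $f_i=A^{-r}f_i^\flat$ with $0\leq r<\ell$.
Counting orders, signs, and exponents gives the bound.
\end{IEEEproof}

\subsection{Finite Noisy Data}\label{sec:finite}

We condition on $\gamma$.
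The letter $c$ denotes positive constants that may depend on the plant, the experiment, and $\gamma$, but not on $\Td$, which is taken sufficiently large in the upper bounds.
For a regular plant, $\phi$ is almost surely resolving.
Let $\omega(\rho)$ be the largest of the numbers $\Delta_\rho h_\W(\lambda_t;e)$, $1\leq t<2\ell$, and $\Delta_\rho h_\V(\phi_t;e)$, $1\leq t\leq2\ell$, over all unit vectors $e$.
Then $\omega(\rho)\to0$ as $\rho\to0$.
For ellipsoids and polytopes we have $\omega(\rho)\leq c\rho$, because their support functions are smooth near every point of differentiability.

Three lemmas prepare the main result.
They concern the first phase, the trigger, and the fit.

\begin{lemma}\label{lem:first}
Under Assumption~\ref{ass:exp}, there are events $\Ev$, determined by the first phase and with $\Pb(\Ev)\to1$, on which the following hold.
\begin{enumerate}
\item There is a matrix $T$ with $\nrm T+\nrm{T^{-1}}\leq c$ and $\nrm{\widehat P-P_T}\leq c\epsilon$.
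\item Let $\theta$ be a parity vector of length at most $4\ell$, and let $\theta'$ be any vector of the same length.
Then $|\widehat H(\theta')-H(\theta)|$ and, on every window of the experiment, $|\hat r_{\theta'}-r_\theta|$ are at most $c(\epsilon\nrm\theta+\nrm{\theta'-\theta})$.
\item If $\phi$ is resolving, then $\dH(\widehat\W,T\W)+\dH(\widehat\V,\V)\leq c\eta$, where $\eta=s+\omega(cs)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:trigger}
Let Assumption~\ref{ass:exp} hold and fix $q$.
Form $\phi\neq0$ and $\hat\phi$ as above, but with a length $L\in\{2\ell,3\ell\}$, and sample the state at position $2\ell$ of each accepted window.
Then $q$ windows are accepted with probability tending to one, and on $\Ev$ every accepted window satisfies $r_\phi\geq H(\phi)-2s$.
Moreover, $\mathbf x=(x_{t_1},\ldots,x_{t_q})$ satisfies
\begin{equation}\label{eq:dens}
\Pb(\Ev,\ \mathbf x\in\mathcal Z)\leq c\vol(\mathcal Z)
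\end{equation}
for every Borel set $\mathcal Z\subseteq\R^{nq}$.
\end{lemma}

For a tuple $\mathbf x=(x_1,\ldots,x_q)$, let
\[
\psi_{\mathbf x}(S)=\sum_{i=1}^q\nrm{Sx_i-x_i}+\dH(S\W,\W)+\nrm{CS-C},
\]
with the same terms omitted as in~\eqref{eq:fit}.
Let $\kappa(\mathbf x)=\inf_{S\neq I}\psi_{\mathbf x}(S)/\nrm{S-I}$, where $S$ ranges over all $n\times n$ matrices.

\begin{lemma}\label{lem:base}
For $q=b(\G)$, the function $\kappa$ is continuous and positive almost everywhere.
For $q=0$, this means that the number $\kappa$ is positive.
\end{lemma}

\begin{theorem}\label{thm:count}
Fix prior knowledge of type (K0), (K1), or (K2).
Let $\mathfrak C$ be the class, assumed nonempty, of all regular plants that agree with it, each paired with any experiment that satisfies Assumption~\ref{ass:exp}.
\begin{enumerate}
\item Algorithm~\ref{alg:cal} with $q=b(\G)$ is consistent on $\mathfrak C$.
If each of $\W$ and $\V$ is an ellipsoid or a polytope, then
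$\dist(\widehat\Sigma,\Sigma)=O_P(\Td^{-1/(4d)})$.
\item No scheme with fewer than $b(\G)$ samples is consistent on $\mathfrak C$, even for $P$ alone.
\item Let $n\geq2$, let $\G$ be infinite, and consider a member of $\mathfrak C$ whose noise is independent and uniform on $\W\times\V$.
There are $c_0>0$ and, for each $q\geq1$, an $S\in\G$ with the following property.
For every $\Td$ and all instants $1\leq t_1<\cdots<t_q<2\Td$ fixed in advance, every estimator has an error of at least $c_0/q$ with probability at least $1/4$ under one of $\Sigma$ and $\Sigma_S$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The three claims are proved in turn.

\emph{Part I:}
We work on $\Ev$ and first bound the error of $\hat x_i$.
Let $1\leq t<2\ell$, and let $w,w'\in\W$ both satisfy $\lambda_t^\T(\cdot)\geq h_\W(\lambda_t)-\delta$.
For a unit vector $e$,
\begin{align*}
\rho\,e^\T(w-w')={}&(\lambda_t+\rho e)^\T w+(\lambda_t-\rho e)^\T w'\\
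&-\lambda_t^\T(w+w')\ \leq\ 2\rho\,\omega(\rho)+2\delta.
\end{align*}
Hence
\begin{equation}\label{eq:cap}
\nrm{w-w'}\leq2\omega(\rho)+2\delta/\rho,\qquad\rho>0,
\end{equation}
and the same holds for $\V$ and $\phi_t$.

By~\eqref{eq:resnoise}, $H(\phi)-r_\phi$ is the sum of the nonnegative gaps $h_\W(\lambda_t)-\lambda_t^\T w_t$ and $h_\V(\phi_t)-\phi_t^\T v_t$.
By Lemma~\ref{lem:trigger}, each gap is at most $2s\leq2\eta$ in an accepted window.
By Lemma~\ref{lem:first}, $\hat\phi$ and $T^\T\hat\lambda_t$ are within $c\epsilon$ of $\phi$ and $\lambda_t$.
So $T^{-1}\hat w_t$ and $\hat v_t$ are within $c\eta$ of points of $\W$ and $\V$ whose gaps are at most $c\eta$.
Taking $\rho=\sqrt\eta$ in~\eqref{eq:cap} gives
\[
\nrm{\hat w_t-Tw_t},\ \nrm{\hat v_t-v_t}\leq c\zeta,\qquad\zeta=\sqrt\eta+\omega(\sqrt\eta).
\]
The solution of~\eqref{eq:ls} is a smooth function of the matrices, the noise, and the window.
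With $P_T$, $Tw_t$, and $v_t$ inserted, it equals $Tx_t$.
All arguments are bounded, so $\nrm{\hat x_i-Tx_{t_i}}\leq c\zeta$.

It follows that $\Psi(\widehat M)\leq\Psi(T^{-1})\leq c\zeta$.
For $S=\widehat MT$, the triangle inequality applied to each term then gives
\begin{equation}\label{eq:psi}
\psi_{\mathbf x}(S)\leq c\zeta\,(1+\nrm{S-I}).
\end{equation}
Thus $\nrm{S-I}\leq2c\zeta/\kappa(\mathbf x)$ whenever $\kappa(\mathbf x)\geq2c\zeta$.
The samples are bounded, so~\eqref{eq:dens} and Lemma~\ref{lem:base} imply that $\Pb(\Ev,\ \kappa(\mathbf x)\leq a)\to0$ as $a\to0$, uniformly in $\Td$.
Hence $\nrm{S-I}=O_P(\zeta)$, and Lemma~\ref{lem:first} gives $\dist(\widehat\Sigma,\Sigma)=O_P(\zeta)$.
We have $\zeta\to0$, and $\omega(\rho)\leq c\rho$ gives $\zeta\leq c\epsilon^{1/4}$.
Averaging over $\gamma$ by dominated convergence proves the first claim.

\emph{Part II:}
Let $\G_0=O(n)$ in case (K0) and $\G_0=\G$ otherwise, so that $\G_0$ is compact and $b(\G_0)=b(\G)$.
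Fix a member of $\mathfrak C$.
For $S\in\G_0$, run $\Sigma_S$ from $Sx_0$ with the process noise $Sw_k$.
This is again a member of $\mathfrak C$.
It has the same record, and its states are $Sx_k$.
By compactness and injectivity, there is $\delta>0$ such that $\nrm{P_S-P_{SU}}\geq2\delta$ for all $S,U\in\G_0$ with $\nrm{U-I}\geq1$.
Say that the scheme \emph{succeeds} at $S$ if it estimates $P_S$ with an error below $\delta$.

Fix the noise, the excitation, and the randomization of the scheme.
Let $\tau$ be a tuple of fewer than $b(\G)$ instants.
Some element of $\G_0$ other than $I$ fixes $x_t$ for all $t\in\tau$.
It is diagonalizable with eigenvalues of modulus one, so one of its powers $U_\tau$ has an eigenvalue with nonpositive real part.
Hence $\nrm{U_\tau-I}\geq1$.
If the scheme selects $\tau$ under $\Sigma_S$, then under $\Sigma_{SU_\tau}$ it receives the same samples one after another, selects $\tau$, and returns the same estimate.
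Among the $S$ for which $\tau$ is selected, right multiplication by $U_\tau$ therefore maps successes to failures.
It also preserves the Haar probability measure.
Summing over the finitely many $\tau$ shows that the successes have Haar measure at most $1/2$.
By Fubini's theorem, the Haar average of the success probability is at most $1/2$ for every $\Td$.
For a consistent scheme this average would tend to one.

\emph{Part III:}
Here $\G_0$ is an infinite compact matrix group.
It contains a nontrivial one-parameter subgroup, and hence elements $S$ at every sufficiently small distance from $I$.
Collect $x_1,\ldots,x_{2\Td}$ and all recorded inputs and outputs in a vector $\xi$.
It is an invertible affine image of the noise and the excitation, so it is uniform on a convex body $\Xi$.
Let $\Phi$ multiply the entries $x_{t_1},\ldots,x_{t_q}$ by $S$ and fix the rest.
This map preserves volume, since $|\det S|=1$.
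The observations under $\Sigma$ are a function of $\xi$, and those under $\Sigma_S$ are the same function of $\Phi\xi$.
Their total variation distance is therefore at most $\Pb(\Phi\xi\notin\Xi)$.

In terms of the noise, $\Phi$ changes only $w_{t_i-1}$, $w_{t_i}$, and $v_{t_i}$, each by at most $c\nrm{S-I}$.
A uniform point of $\W$ or $\V$ lies within $a$ of the boundary with probability at most $ca$.
So $\Pb(\Phi\xi\notin\Xi)\leq cq\nrm{S-I}$, with $c$ independent of $q$.
Choose $\nrm{S-I}=c_1/q$, with $c_1$ so small that this is at most $1/2$.
Since $\Ob_\ell S^{-1}$ is a polynomial in $P_S$, we have $\nrm{S-I}\leq c\nrm{P_S-P}$ on $\G_0$.
Thus $\nrm{P_S-P}\geq2c_0/q$ for some $c_0>0$.
No estimate is closer than $c_0/q$ to both, so the two failure probabilities sum to at least $1/2$.
\end{IEEEproof}

Regularity can be dropped at the price of one more sample and a short delay.
The delay is natural when a specimen can be stored before it is analyzed.

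\begin{corollary}\label{cor:all}
Consider all plants and experiments that satisfy Assumptions~\ref{ass:plant} and~\ref{ass:exp}, without prior knowledge.
Then $P$ can be estimated consistently from $n+1$ state samples, where the decision to sample $x_k$ is made at time $k+\ell$.
It cannot be estimated consistently from fewer than $n$ samples.
\end{corollary}
\begin{IEEEproof}
Part~II above did not use regularity, which gives the lower bound.
For the upper bound, use Lemma~\ref{lem:trigger} with $L=3\ell$.
For $\ell<t\leq2\ell$, steering shows that $\phi\mapsto\lambda_t$ and $\phi\mapsto\phi_t$ map the parity vectors onto $\R^n$ and $\R^p$.
So $h_\W$ and $h_\V$ are almost surely differentiable at these points.
By the argument for~\eqref{eq:cap}, the noise at these positions is within $o(1)$ of the same vectors in all accepted windows.

Solve~\eqref{eq:ls} on the positions $\ell+1,\ldots,2\ell$ with $\hat w_t=0$ and $\hat v_t=0$.
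With exact matrices, the resulting error is a linear function of the noise at these positions.
Hence $\hat x_i=Tx_{t_i}+\beta+o(1)$ on $\Ev$, with one unknown $\beta$ for all $i$.
The $n$ differences $\hat x_i-\hat x_{n+1}$ are free of $\beta$.
By~\eqref{eq:dens}, the matrix with the columns $x_{t_i}-x_{t_{n+1}}$ has an inverse that is bounded in probability.
The matrix $\widehat M$ that maps the former differences to the latter thus satisfies $\widehat MT\to I$, and $\widehat P_{\widehat M}\to P$ in probability.
\end{IEEEproof}

\begin{remark}\label{rem:limits}
These results count state samples, and they assume a long input--output record.
The exponent $1/(4d)=1/(16\ell(n+p))$ is small, because the scheme waits for nearly extreme noise sequences.
We do not claim that it is optimal, or that~\eqref{eq:sets} and~\eqref{eq:fit} can be computed efficiently in general.
\end{remark}

\section{Implementation}\label{sec:impl}

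The model $\widehat\Sigma$ can be passed to any robust output-feedback design, such as tube-based predictive control~\cite{mayne}.
This section shows what such a design guarantees for the plant, with and without state samples.

Let $\mathcal X_0\subseteq\mathcal X\subset\R^n$ and $\mathcal U\subset\R^m$ be compact.
A \emph{policy} $\pi$ maps every history of past inputs and outputs to an input in $\mathcal U$.
Let $J$ be any cost of the trajectory $(x,u,y)$, with values in $[0,\infty]$, that is infinite if some $x_k$ leaves $\mathcal X$.
It may encode further constraints in the same way.
Let $J_a(\Sigma,\pi)$ be its supremum over the closed-loop trajectories with $x_0\in\mathcal X_0$, $w_k\in(1+a)\W$, and $v_k\in(1+a)\V$.

\begin{theorem}\label{thm:control}
Let $\Sigma$ be regular, let the experiment satisfy Assumption~\ref{ass:exp}, and run Algorithm~\ref{alg:cal} in one of two ways:
\begin{enumerate}
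\item with $q=b(\G)$; or
\item with $q=0$, where $\W$ is known and both $\mathcal X_0$ and $J$ are invariant under $x_k\mapsto Sx_k$ for all $S\in\G$.
\end{enumerate}
Then, for every $a>0$, with probability tending to one as $\Td\to\infty$, all policies $\pi$ satisfy
\begin{equation}\label{eq:sandwich}
J_0(\Sigma,\pi)\leq J_a(\widehat\Sigma,\pi)\leq J_{2a}(\Sigma,\pi).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We first find $U\in\G$ with $\dist(\widehat\Sigma,\Sigma_U)\to0$ in probability.
In the first case, $U=I$ by Theorem~\ref{thm:count}.
In the second case, \eqref{eq:psi} holds for the empty tuple.
Since $\dH(S\W,\W)\geq\nrm S/c-c$, the matrix $S=\widehat MT$ is bounded on $\Ev$, and $\psi(S)\to0$.
The zero set of the continuous function $\psi$ is $\G$, so we take for $U$ a point of $\G$ nearest to $S$.
In both cases, $\Sigma_U$ has the same noise sets and the same worst-case costs as $\Sigma$.

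Let $R$ be the largest norm of $\col(x,u)$ on $\mathcal X\times\mathcal U$.
Suppose that two models $\Sigma'$ and $\Sigma''$ satisfy
\begin{equation}\label{eq:incl}
(1+\alpha)\W'+R\nrm{P'-P''}\B\subseteq(1+\alpha+a)\W''
\end{equation}
and the same inclusion for $\V'$ and $\V''$.
We claim that $J_\alpha(\Sigma',\pi)\leq J_{\alpha+a}(\Sigma'',\pi)$.
Assume that the right side is finite, and take a trajectory counted on the left.
Suppose that, up to $x_k$, it begins a trajectory counted on the right; this is true for $k=0$.
Then $x_k\in\mathcal X$, so the two models differ by at most $R\nrm{P'-P''}$ at step $k$.
By~\eqref{eq:incl}, this difference can be absorbed into the noise of $\Sigma''$.
Induction shows that the whole trajectory is counted on the right, which proves the claim.

Both $\W$ and $\V$ contain a ball around the origin.
So, once $\dist(\widehat\Sigma,\Sigma_U)$ is small, the inclusions hold for $(\Sigma',\Sigma'',\alpha)=(\Sigma_U,\widehat\Sigma,0)$ and for $(\widehat\Sigma,\Sigma_U,a)$.
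This gives~\eqref{eq:sandwich}.
\end{IEEEproof}

By the left inequality, a policy that is certified on the model keeps the physical state in $\mathcal X$ for all time and all admissible online noise.
By the right inequality, such a policy exists whenever a designer who knows the plant could meet the specification with slightly larger noise.
If $\W$ is a known ball and $\mathcal X_0$ is a ball around the origin, the second case covers the constraint $\nrm{x_k}\leq\bar x$ and the stage cost $\nrm{x_k}^2+\nrm{u_k}^2$ without any state measurement.

\begin{remark}\label{rem:outer}
An outer bound $\W\subseteq\bar w\B$, as assumed in~\cite{deopc}, still gives one-sided information about a regular plant.
On $\Ev$ we have $\widehat\W\subseteq(1+c\eta)T\W$.
Hence $Tx\in\varrho\widehat\W$ implies $\nrm x\leq(1+c\eta)\varrho\bar w$.
A constraint in the model coordinates therefore bounds the physical state, although the coordinates have not been calibrated.
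\end{remark}

\section{Example}\label{sec:ex}

The discretized batch reactor in~\cite{deopc} has $n=4$ and
\begin{align*}
A&=\begin{bmatrix}
1.178&0.001&0.512&-0.403\\
-0.051&0.662&-0.011&0.061\\
0.076&0.335&0.561&0.382\\
-0.001&0.335&0.089&0.849
\end{bmatrix},\\
C&=\begin{bmatrix}1&0&1&-1\\0&1&0&0\end{bmatrix}.
\end{align*}
We check the hypotheses by hand; no simulation is reported.
The matrix $A$ is nonsingular.
The prestabilized experiment of~\cite{deopc}, with independent noise that is uniform on balls, satisfies Assumption~\ref{ass:exp}, and the plant is regular by Lemma~\ref{lem:reg}.
Without prior knowledge, four triggered samples are necessary and sufficient, whereas no fixed number of scheduled samples is consistent.
If the ball and $C$ are known, the number drops to two.

Now let $\W$ be a box with half-widths $\bar w_j$.
The matrix $C$ has no zero column, and $A\ker C$ is spanned by
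\begin{gather*}
A\col(1,0,-1,0)=\col(0.666,-0.040,-0.485,-0.090),\\
A\col(0,0,1,1)=\col(0.109,0.050,0.943,0.938).
\end{gather*}
The first two rows of this pair are linearly independent, and so are the last two.
No unit vector lies in the span, so the plant is regular, and one sample suffices when the box is known.
Suppose that $C$ is known too.
Every $S\in\G$ maps each $\bar w_ie_i$ to some $\pm\bar w_je_j$ with $\bar w_iCe_i=\pm\bar w_jCe_j$.
If $\bar w_1$, $\bar w_3$, and $\bar w_4$ are distinct, this forces $S=I$.
The physical coordinates, including those of the unmeasured states $x^3$ and $x^4$ that are regulated in~\cite{deopc}, are then recovered in the limit without a single state sample.

\section{Conclusions}\label{sec:concl}

We characterized the minimal linear plants with symmetric convex noise sets that share an input--output behavior.
For regular plants, the behavior determines the noise sets along with the matrices, so a known process-noise set fixes the state up to its symmetries.
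When the noise fills its set, the number of state samples needed to calibrate a regular plant consistently equals the base size of the remaining symmetry group, at any noise level.
Robust guarantees on the physical state then carry over from the calibrated model.
The optimal convergence rate, the exact count for nonregular plants, and the effect of errors in the state samples remain open.

\appendix
\subsection{Proof of Lemma~\ref{lem:reg}}

Write $\phi=(\phi',\phi'')$ with halves of length $\ell$.
The parity condition is $\Ob_\ell^\T\phi'+(A^\T)^\ell\Ob_\ell^\T\phi''=0$.
Both matrices are onto, so either half can be prescribed freely.
Preimages of null sets under surjective linear maps are null.
Hence $h_\V$ is differentiable at every $\phi_t$ for almost every $\phi$.
Furthermore,
\begin{equation}\label{eq:halves}
\lambda_t=\begin{cases}
\phantom{-}\sum_{j>t}(A^\T)^{j-t-1}C^\T\phi_j,&\ell\leq t<2\ell,\\
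-\sum_{j\leq t}(A^\T)^{j-t-1}C^\T\phi_j,&1\leq t<\ell.
\end{cases}
\end{equation}
Each $\lambda_t$ thus depends on one half only, and its range contains $\im C^\T$ or $\im(CA^{-1})^\T$.

In the first case, $h_\W$ is differentiable away from the origin, and $\lambda_t\neq0$ almost everywhere.
In the second case, $h_\W$ can fail to be differentiable at $\lambda_t$ only if $e^\T\lambda_t=0$ for an edge direction $e$.
This functional of $\phi$ is nonzero, since $Ce\neq0$ and $CA^{-1}e\neq0$.

In the third case, regard the right side of~\eqref{eq:halves} as a linear function of $C$, with the relevant half fixed.
It is onto $\R^n$ when exactly one of the $\phi_j$ in the sum is nonzero.
Since its minors are polynomials, it is onto for almost every half.
For such a half, $h_\W$ is differentiable at $\lambda_t$ for almost every $C$.
Fubini's theorem exchanges the two quantifiers.
\hfill\IEEEQED

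\subsection{Proof of Lemma~\ref{lem:first}}

\emph{Claim 1:}
Write $\col(u_k,y_k)=\sum_{i\leq k}G_i\tilde u_{k-i}+n_k$.
The closed-loop impulse response $G_i=\col(G_i^u,G_i^y)$ is summable, and the sequence $n_k$ is bounded and independent of $\tilde u$.
For fixed $i$ and $j$, each entry of $\tilde u_{k+j-i}\tilde u_k^\T$ forms an uncorrelated sequence in $k$, and so does each entry of $n_{k+j}\tilde u_k^\T$.
Minkowski's inequality shows that $\col(\widehat G_j^u,\widehat G_j^y)-G_j$ has root mean square at most $c\Td^{-1/2}$.
So, with probability tending to one, it is at most $\epsilon$ in norm for all $j\leq2n$.
The Markov parameters $g_i$ of the plant satisfy $\sum_ig_iG^u_{j-i}=G^y_j$, and $G_0^u$ is nonsingular by well-posedness.
Hence $\nrm{\widehat\Gamma_i-\Gamma_i}\leq c\epsilon$, where $\Gamma_i=\Ob_nA^i\mathcal C_n$ and $\mathcal C_n=[B\ \cdots\ A^{n-1}B]$.

Let $T=U_n^\T\Ob_n$.
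By Weyl's inequality, the smallest singular value of $U_n^\T\Gamma_0V_n=T\mathcal C_nV_n$ is at least $\sigma_n(\Gamma_0)-c\epsilon$.
Thus $T$ and $T^{-1}$ are bounded.
With $U_n$ and $V_n$ kept fixed and the exact $g_j$ inserted, \eqref{eq:ho} returns $P_T$.
Hence $\nrm{\widehat P-P_T}\leq c\epsilon$.

\emph{Claim 2:}
The bound on $|\hat r_{\theta'}-r_\theta|$ follows from Claim~1 and the boundedness of the data.
For $\widehat H$, let $Q=\W^{4\ell-1}\times\V^{4\ell}$, a convex body of dimension $d-n$.
It has an $\epsilon$-net with at most $c\Td$ points.
The $\epsilon$-ball around a net point contains a copy of $Q$ contracted toward that point, whose volume is at least $\epsilon^{d-n}/c$.
Split the first phase into disjoint windows of length $4\ell$.
Given the past, the noise of each window falls into this copy with probability at least $\Td^{-1+n/d}/c$.
The probability that some ball is missed by all windows is thus at most $c\Td\exp(-\Td^{n/d}/c)\to0$.
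Let $\Ev$ be the event that no ball is missed and that the bounds in Claim~1 hold.
On $\Ev$, the identity~\eqref{eq:resnoise} shows that the largest $r_\theta$ of the first phase lies between $H(\theta)-c\epsilon\nrm\theta$ and $H(\theta)$.
This proves Claim~2.

\emph{Claim 3:}
Form $\theta^\mu$ and $\vartheta^\nu$ for the plant $\Sigma_T$.
These vectors and $\phi$ are given by pseudoinverses of matrices that have full row rank and are polynomial in $P_T$.
As $T$ ranges over a compact set, their hatted versions differ from them by at most $c\epsilon$, uniformly in unit vectors $\mu$ and $\nu$.
By Claim~2, the second differences in~\eqref{eq:sets} differ from their exact counterparts by at most $c\epsilon/s=cs$.
By the term-by-term computation in the proof of Theorem~\ref{thm:rigid}, the exact ones differ from their limits by at most $c\,\omega(cs)$.
So the bounds that define $\widehat\W$ are within $c\eta$ of $h_{T\W}(\mu)$.
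Since $T\W$ contains a ball of radius $1/c$,
\[
(1-c\eta)T\W\subseteq\widehat\W\subseteq(1+c\eta)T\W.
\]
The bounds that define $\widehat\V$ are then within $c\eta$ of $h_\V(\nu)$, and the same argument applies.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:trigger}}

Let $Q=(\W\times\V)^L$, which has dimension at most $d$.
Let $Q(\delta)$ be the part of $Q$ on which the right side of~\eqref{eq:resnoise} for $\phi$ is at least $H(\phi)-\delta$.
On $\Ev$ we have $\nrm{\hat\phi-\phi}\leq c\epsilon$, and $\epsilon/s\to0$.
By Lemma~\ref{lem:first}, a window is therefore accepted if its noise lies in $Q(s/2)$, and only if its noise lies in $Q(2s)$.
Contract $Q$ toward a maximizer of the residual.
The ratio $s/(4H(\phi))$ maps $Q$ into $Q(s/2)$, and the ratio $1/4$ maps $Q(2s)$ into $Q(s/2)$.
Hence
\begin{equation}\label{eq:vol}
\vol Q(s/2)\geq s^d/c,\qquad\vol Q(2s)\leq4^d\vol Q(s/2).
\end{equation}

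For a test instant $k$, let $E_k$ be the event of acceptance.
Let $\mathcal F_k$ be generated by the noise and the excitation up to time $k-3\ell-n$.
Given $\mathcal F_k$, the noise of the window has a density between $1/c$ and $c$ on $Q$.
So $\Pb(E_k\mid\mathcal F_k)\geq\Td^{-1/2}/c$ on $\Ev$.
There are at least $\Td/c$ test instants.
Divide them into $q$ consecutive groups of nearly equal size; with probability tending to one, each group contains an acceptance.

Let $k'=k-L+2\ell$ be the sampled instant.
Fix the whole noise sequence and all excitation values except $\tilde u_{k'-n},\ldots,\tilde u_{k'-1}$, which are independent of $\mathcal F_k$.
These values determine $u_{k'-n},\ldots,u_{k'-1}$ through an invertible block triangular affine map.
By controllability, $x_{k'}$ is a surjective affine function of them with a fixed linear part, so its conditional density is at most $c$.
Bounding $E_k$ from above and below through $Q(2s)$ and $Q(s/2)$, and using~\eqref{eq:vol}, we obtain on $\Ev$
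\[
\Pb(E_k,\ x_{k'}\in\mathcal Z_i\mid\mathcal F_k)\leq c\vol(\mathcal Z_i)\,\Pb(E_k\mid\mathcal F_k)
\]
for every Borel set $\mathcal Z_i\subseteq\R^n$.

Let $D_k\in\mathcal F_k$ be the event that $\Ev$ holds, that exactly $i-1$ earlier windows were accepted, and that their samples lie in $\mathcal Z_1,\ldots,\mathcal Z_{i-1}$.
The events $D_k\cap E_k$ are disjoint.
Integrating over $D_k$ and summing over $k$ gives
\begin{multline*}
\Pb(\Ev,\ x_{t_j}\in\mathcal Z_j\text{ for }j\leq i)\\
\leq c\vol(\mathcal Z_i)\,\Pb(\Ev,\ x_{t_j}\in\mathcal Z_j\text{ for }j<i).
\end{multline*}
Induction proves~\eqref{eq:dens} for product sets, and countable covers extend it to all Borel sets.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:base}}

Continuity follows from $|\psi_{\mathbf x}(S)-\psi_{\mathbf x'}(S)|\leq\nrm{S-I}\sum_i\nrm{x_i-x_i'}$.
In case (K0), $\kappa(\mathbf x)$ is at least the smallest singular value of $[x_1\ \cdots\ x_n]$, which is positive almost everywhere.
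Assume from now on that $\W$ is known.

We first show that almost every $q$-tuple is a base.
Choose a $\G$-invariant inner product and a base $\mathbf z$ of size $q$.
The support function of the orbit $\G\mathbf z$ is differentiable at almost every $\mathbf x$.
For such $\mathbf x$, a unique orbit point $S\mathbf z$ maximizes the inner product with $\mathbf x$.
If $U\in\G$ fixes $\mathbf x$, then $US\mathbf z$ is also a maximizer.
So $S^{-1}US$ fixes $\mathbf z$, and $U=I$.

Let $\mathbf x$ be a base, so that $\psi=\psi_{\mathbf x}$ vanishes only at $I$.
Suppose that $\psi(S_j)/\nrm{S_j-I}\to0$.
Since $\psi(S)\geq\nrm S/c-c$, the $S_j$ are bounded.
Hence $\psi(S_j)\to0$ and $S_j\to I$.
Let $k_j=\lfloor1/(2\nrm{S_j-I})\rfloor$.
Along a subsequence, $k_j(S_j-I)\to X$ with $\nrm X=1/2$, and $S_j^{k_j}\to e^X\neq I$.
All powers $S_j^i$ with $i\leq k_j$ have norm at most $e^{1/2}$.
Telescoping each term of $\psi$ along these powers gives
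\[
\psi(S_j^{k_j})\leq e^{1/2}k_j\,\psi(S_j)\to0.
\]
Thus $\psi(e^X)=0$, a contradiction.
\hfill\IEEEQED

\end{document}
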